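# The Exact Cost of Replacing Circular Backpropagation Units by Gaussian Units

Claude

*Autonomous unpublished manuscript*

***Abstract*—A circular backpropagation (CBP) network can imitate a Gaussian radial basis function network unit for unit. This paper determines the price of the opposite conversion, for classification problems with at least two inputs. Every finite training set classified by $h\ge2$ logistic circular units is classified by $2^h-1$ Gaussian units. This number cannot be lowered, whatever centers, widths, and weights are allowed. Almost every CBP network that outputs both classes labels a planar set of fewer than $8\cdot2^h$ patterns requiring all $2^h-1$ Gaussians. It also labels larger sets on which one Gaussian less leaves the accuracy arbitrarily close to one half. The same method gives all the worst-case conversion costs among single hidden layers of linear, circular, elliptical, and Gaussian units. In particular, two circular units classify arbitrarily large planar sets on which a logistic perceptron with one hidden layer needs a number of units proportional to the number of patterns. The hard sets lie very close to the decision boundary, and no lower bound on their margin is obtained.**

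***Index Terms*—Circular backpropagation, radial basis functions, pattern classification, lower bounds, decision boundaries**

## I. Introduction

FEEDFORWARD classifiers with one hidden layer are built from several kinds of units, and each of the usual kinds can implement any dichotomy of a finite set. The models must therefore be compared by size. The basic question is how many units of one kind are needed to do the work of $h$ units of another.

Ridella, Rovetta, and Zunino [1] studied the circular backpropagation (CBP) network, a multilayer perceptron (MLP) that receives the squared norm of the pattern as an extra input. They showed that $h$ circular units reproduce, to any precision, a Gaussian radial basis function (RBF) network with $h$ units. They then asked about the converse, and observed that two circular units classify seven alternately labeled points on a line, whereas two Gaussians stop at five. This example leaves open whether the advantage is one unit, a constant factor, or more.

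Later work bears on the question in several ways. On the line, a combination of $k$ Gaussians with distinct widths has at most $2k-2$ zeros [2], so lower bounds follow by counting sign changes. On $d$ binary inputs, Chattopadhyay and Mande [3] constructed depth-two threshold circuits of linear size with sign rank $2^{\Omega(d^{1/4})}$. An isotropic Gaussian is a product of functions of single coordinates, so the same bound holds for RBF networks. This is the closest earlier separation known to us. It requires a growing dimension and does not determine the cost. Montúfar and Morton [4] obtained an exponential gap of a similar nature between products of mixtures and mixtures of products, for distributions on discrete variables. Lower bounds for perceptrons approximating balls [5] or Gaussian mixture discriminants [6] also rely on high dimension.

The present work shows that the cost is exactly $2^h-1$ Gaussians in every dimension $d\ge2$. The lower bound holds for almost every CBP network with a nontrivial decision rule, and places no restriction on the parameters of the Gaussians. It is witnessed by training sets whose size is within a factor of four of the minimum possible. Thus there are planar sets on which the CBP model needs only logarithmically many units, while the RBF model needs linearly many, as it would for the worst labeling.

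The upper bound comes from clearing the denominators of the sigmoids, a familiar device [7]. The lower bound has three steps.

1. Every exponential equation of the decision boundary has at least $2^h$ terms. This uses Ax's theorem on functional transcendence [8] and a factorization argument in the tradition of Ritt [9].
2. Diverging or coalescing parameters do not help. This adapts to polynomial exponents the classical closure of exponential sums [10] and the dominant-term limits of tropical geometry [11].
3. Few patterns are enough to enforce the boundary. This is a dimension count in the spirit of Sontag [12], with tools brought to neural networks by Macintyre and Sontag [13].

## II. A Common Framework for Comparing Networks

### A. Units and Networks

As in [1], a hidden unit applies an activation function $A$ to a stimulus $r$. A network with $h$ hidden units computes
$$f(x)=w_0+\sum_{i=1}^h w_iA(r_i(x)),\qquad r_i(x)=b_i+a_i\cdot x+g_i\|x\|^2, \tag{1}$$
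where $x\in\mathbb R^d$. Let $\sigma(r)=1/(1+e^{-r})$. Four models are considered.

- The MLP: $A=\sigma$ and $g_i=0$.
- The CBP network: $A=\sigma$ and $g_i$ is arbitrary.
- The RBF network: $A=\exp$ and $g_i<0$. Completing the square gives the usual Gaussians, with individual centers and widths.
- The elliptical (EBP) network: $A=\sigma$, and $g_i\|x\|^2$ is replaced by $\sum_j g_{ij}x_j^2$. This is the restricted elliptical case of [1, Sec. III-F].

A network *implements* a labeled set if it is positive on one class and negative on the other. A zero output counts as an error.

We denote by $\mathcal E(M,D)$ the family of sums
$$F=\sum_{j=1}^M P_je^{v_j}, \tag{2}$$
where $P_j$ and $v_j$ are real polynomials of degree at most $D$. We always take $v_j(0)=0$, since constants can be absorbed into $P_j$. An RBF network with $m$ units belongs to $\mathcal E(m+1,2)$.

### B. The Conversion Cost

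*Definition 1:* The *cost* of converting $h$ units of one model into a second model, in dimension $d$, is the least $m$ with the following property. Every finite labeled set in $\mathbb R^d$ implemented by the first model with $h$ units is implemented by the second with $m$ units. The cost is infinite if there is no such $m$.

The costs are listed in Table I. The upper bounds are proved in this section, and the lower bounds in Sections IV and V.

**TABLE I**
**Exact Conversion Costs for $h\ge2$ and $d\ge2$**

| From $h$ units of | To MLP | To RBF | To CBP | To EBP |
|---|---|---|---|---|
| MLP | $h$ | $2^h-1$ | $h$ | $h$ |
| RBF | $\infty$ | $h$ | $h$ | $h$ |
| CBP | $\infty$ | $2^h-1$ | $h$ | $h$ |
| EBP | $\infty$ | $\infty$ | $\infty$ | $h$ |

### C. Upper Bounds

The entries equal to $h$ are upper bounds by inclusion of the models, together with the limit $e^K\sigma(r-K)\to e^r$ as $K\to\infty$, which underlies [1, Prop. 4].

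For the other finite entries, we associate a polynomial $N$ in $t=(t_1,\dots,t_h)$ with the network (1). For a logistic network, let
$$N(t)=\sum_{S\subseteq\{1,\dots,h\}}\Big(w_0+\sum_{i\in S}w_i\Big)\prod_{i\in S}t_i. \tag{3}$$
Since $\sigma(r)=e^r/(1+e^r)$, we have
$$f\cdot\prod_{i=1}^h(1+e^{r_i})=N(e^{r_1},\dots,e^{r_h}). \tag{4}$$
For an RBF network, let $N(t)=w_0+\sum_iw_it_i$. In both cases $f$ has the sign of $N(e^{r_1},\dots,e^{r_h})$.

*Proposition 1:* Every finite set implemented by a CBP network with $h$ units is implemented by an RBF network with $2^h-1$ units. If all $g_i\ne0$, the two networks can be given the same sign on the whole of $\mathbb R^d$.

*Proof:* On a finite set, a small perturbation makes all $g_i\neq0$ without changing any label. Let $S^*=\{i:g_i>0\}$ and divide (4) by $\prod_{i\in S^*}e^{r_i}$. The term of $S^*$ becomes a constant. In the exponent of any other term $S$, the coefficient of $\|x\|^2$ is $-\sum_{i\in S\triangle S^*}|g_i|<0$. These $2^h-1$ terms are therefore Gaussian units. ■

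## III. Properties of the Decision Boundary

This section shows that a short arc of the decision boundary is enough to force the full expansion (3). Throughout, $h\ge2$ and $d\ge2$.

### A. Generic Networks

*Definition 2:* An MLP, CBP, or RBF network (1) is *generic* if the following conditions hold.

1) All $w_i$ are nonzero, and $w_0+\sum_{i\in S}w_i\ne0$ for every $S\subseteq\{1,\dots,h\}$.
2) The numbers $\Delta_{ij}=a_{i1}a_{j2}-a_{i2}a_{j1}$, for $i<j$, are linearly independent over $\mathbb Q$.
3) There is a point $x^*$ at which $f=0$ and $\partial f/\partial x_2\ne0$.

In each of these three models, the networks that take both signs and are not generic form a set of parameters of measure zero (Appendix II).

Explicit generic networks exist for every $h$. Take
$$a_i=(\pi^i,\pi^{hi},0,\dots,0),\qquad w_i=1,\qquad w_0=-\tfrac12, \tag{5}$$
with any admissible $g_i$. Let $b_i=-\ln(2h-1)$ for logistic units and $b_i=-\ln(2h)$ for Gaussian units. Condition 1) is clear, and 3) holds at the origin. Condition 2) holds because $\Delta_{ij}=\pi^{i+hj}-\pi^{j+hi}$, the integers $i+hj$ are distinct, and $\pi$ is transcendental.

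Fix a generic network $f$, and let $\Pi$ be the plane through $x^*$ parallel to the first two axes. Restriction to $\Pi$ preserves the type and size of every network, as well as the conditions on $f$. We may therefore work in $\Pi$, with coordinates $x=(x_1,x_2)$.

By the implicit function theorem, the zero set of $f$ in a small rectangle around $x^*$ is an analytic arc
$$\Gamma=\{(s,\varphi(s)):s\in I\},$$
where $I$ is a compact interval with nonempty interior. The sign of $f$ is opposite on the two sides of $\Gamma$. An analytic function on the plane that vanishes on a subarc vanishes on all of $\Gamma$.

For small $\varepsilon>0$, we consider two classification problems, both labeled by $f$.

- The *pair set* with abscissas $s_1,\dots,s_n\in I$ consists of the $2n$ patterns $(s_l,\varphi(s_l)\pm\varepsilon)$.
- The *band* is the set $\{(s,\varphi(s)+y):s\in I,\ |y|\le\varepsilon\}$, with the uniform distribution.

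### B. Equations Satisfied by the Boundary

*Theorem 1 (Ax [8]):* Let $y_1,\dots,y_\ell$, with $\ell\ge1$, be complex power series in one variable, without constant term and linearly independent over $\mathbb Q$. Then the field $\mathbb C(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.

By expansion at a point, the same conclusion holds for analytic functions on $\Gamma$ of which no nontrivial rational combination is constant.

*Proposition 2:* The polynomial $N$ is a prime element of the Laurent ring $\mathbb C[t_1^{\pm1},\dots,t_h^{\pm1}]$. The vectors $(a_{i1},a_{i2})$ are linearly independent over $\mathbb Q$. No nonzero polynomial in $x_1,x_2$ vanishes on $\Gamma$.

*Proof:* Suppose that $N$ is a product of two nonconstant polynomials. Since $N$ has degree one in each variable, the factors involve disjoint sets of variables. Say that $t_1$ occurs in one and $t_2$ in the other, and set the remaining variables to zero. The $2\times2$ matrix of the coefficients of $1,t_1,t_2,t_1t_2$ must then be singular. For both forms of $N$, however, its determinant is $-w_1w_2\ne0$. Hence $N$ is irreducible. It is not a monomial, so it remains prime in the Laurent ring.

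For $\alpha\in\mathbb Z^h$, write $\alpha\cdot r=\sum_i\alpha_ir_i$. If $\alpha$ and $\beta$ are linearly independent, the linear parts of $\alpha\cdot r$ and $\beta\cdot r$ have determinant
$$\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)\Delta_{ij}\ne0. \tag{6}$$
Every $\alpha\ne0$ belongs to such a pair, and the second statement follows.

For such a pair, a level set of $\alpha\cdot r$ meets a level set of $\beta\cdot r$ in at most two points. This is clear from (6) if both equations are linear. Otherwise, eliminating $\|x\|^2$ gives a line, by (6), and one of the equations has degree two on that line. Consequently the group
$$\Lambda=\{\alpha\in\mathbb Z^h:\alpha\cdot r\text{ is constant on }\Gamma\}$$
has rank at most one.

Suppose now that a nonzero polynomial vanishes on $\Gamma$. The polynomial functions on $\Gamma$ then generate a field of transcendence degree at most one. Modulo constants, the restrictions of the $r_i$ generate a free abelian group isomorphic to $\mathbb Z^h/\Lambda$. Let $y_1,\dots,y_\ell$ represent a basis. By Theorem 1, the functions $e^{y_1},\dots,e^{y_\ell}$ are algebraically independent. Functions $e^{\alpha\cdot r}$ taken from distinct cosets of $\Lambda$ are constant multiples of distinct Laurent monomials in these, so they are linearly independent on $\Gamma$.

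In the identity $N(e^{r_1},\dots,e^{r_h})=0$ on $\Gamma$, the terms from each coset must thus add up to zero. This is impossible if $\Lambda=0$. If $\Lambda=\mathbb Z\alpha\neq0$, let $\kappa$ be the value of $e^{\alpha\cdot r}$ on $\Gamma$. The part of $N$ in each coset is a monomial times a Laurent polynomial in $t^\alpha$ that vanishes at $\kappa$. Hence $t^\alpha-\kappa$ divides $N$. Since $N$ is prime, it is a monomial times $t^\alpha-\kappa$. But $N$ has at least three terms, a contradiction. ■

The *Newton polytope* $\operatorname{Newt}(H)$ of a Laurent polynomial $H$ is the convex hull of its exponent vectors. Over any integral domain, the Newton polytope of a product is the Minkowski sum of those of the factors [14].

Let $\nu$ be the number of vertices of $\operatorname{Newt}(N)$. By condition 1), this polytope is a cube for logistic networks and a simplex for RBF networks. Thus
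$$\nu=2^h\ \text{ (MLP, CBP)},\qquad \nu=h+1\ \text{ (RBF)}.$$

We call a sum (2) *reduced* if $M\ge1$, the $P_j$ are nonzero, and the $v_j$ are distinct. We also write $u_i=r_i-r_i(0)$ for $i\le h$. These polynomials are linearly independent over $\mathbb Q$, by Proposition 2.

*Proposition 3:* Let $G=\sum_{j=1}^MP_je^{v_j}$ be a reduced sum, of any degree, that vanishes on $\Gamma$. Then $M\ge\nu$. Moreover, $u_1,\dots,u_h$ are rational combinations of the differences $v_j-v_1$.

*Proof:* Dividing by $e^{v_1}$, we may assume $v_1=0$. Extend $u_1,\dots,u_h$ to a basis $u_1,\dots,u_\ell$ of the rational span of the $u_i$ and the $v_j$. Then $v_j=(\alpha^{(j)}\cdot u)/q$ for a positive integer $q$ and distinct vectors $\alpha^{(j)}\in\mathbb Z^\ell$, with $\alpha^{(1)}=0$. Let $Q$ be the convex hull of these vectors.

Consider the ring
$$R=\mathbb C[x_1,x_2][t_1^{\pm1},\dots,t_\ell^{\pm1}],$$
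and map it to the analytic functions on $\Gamma$ by substituting $t_i=e^{u_i(x)}$. These functions form an integral domain, so the kernel $\mathfrak p$ is a prime ideal.

A nontrivial rational combination of $u_1,\dots,u_\ell$ is a nonconstant polynomial. By Proposition 2, it is not constant on $\Gamma$. Theorem 1 therefore shows that $R/\mathfrak p$ has transcendence degree at least $\ell+1$. Since $R$ has dimension $\ell+2$, the height of $\mathfrak p$ is at most one. On the other hand, $\mathfrak p$ contains
$$N^*(t)=N(e^{r_1(0)}t_1,\dots,e^{r_h(0)}t_h),$$
which is a prime element of $R$. Hence $\mathfrak p=(N^*)$.

We next remove the denominator $q$. Let $\widetilde G(x,z)=\sum_jP_j(x)z^{\alpha^{(j)}}$, and let $\zeta$ range over the $q^\ell$ vectors of $q$th roots of unity. The product of the polynomials $\widetilde G(x,\zeta_1z_1,\dots,\zeta_\ell z_\ell)$ is unchanged when any $z_i$ is multiplied by such a root. It can therefore be written as
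$$\prod_\zeta\widetilde G(x,\zeta_1z_1,\dots,\zeta_\ell z_\ell)=H(x,z_1^q,\dots,z_\ell^q),\qquad 0\ne H\in R.$$
When $z_i=e^{u_i/q}$, one of the factors is $G$. Thus $H\in\mathfrak p$, and $H=N^*K$ for some $K\in R$.

Take Newton polytopes with $\mathbb C[x_1,x_2]$ as the coefficient ring. Each of the $q^\ell$ factors has polytope $Q$ in the variables $z$, so
$$q^{\ell-1}Q=\operatorname{Newt}(H)=\operatorname{Newt}(N^*)+\operatorname{Newt}(K). \tag{7}$$
A Minkowski sum has at least as many vertices as either summand, because its normal fan refines theirs. Hence $Q$ has at least $\nu$ vertices, and $M\ge\nu$.

Finally, $\operatorname{Newt}(N^*)$ contains the origin and the first $h$ unit vectors. By (7), these unit vectors lie in the real span of the $\alpha^{(j)}$, and hence in their rational span. This is the last statement. ■

### C. Networks with Unbounded Parameters

Proposition 3 concerns exact reproduction of the boundary. A network could still approach $\Gamma$ by letting its parameters diverge or its units nearly cancel.

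*Definition 3:* A sequence of functions $F_k$ on the plane, none identically zero, *traces* a subarc of $\Gamma$ if every point of the subarc is the limit of points $x^{(k)}$ with $F_k(x^{(k)})=0$. A family of functions is *blind* to $\Gamma$ if no sequence of its members traces a subarc.

*Proposition 4:* Let $F_k=\sum_{j=1}^MP_{jk}e^{v_{jk}}\in\mathcal E(M,D)$ trace a subarc. Then there are a subsequence, an index $j_0$, and a reduced sum $G$ vanishing on $\Gamma$, such that every exponent of $G$ is the limit of $v_{jk}-v_{j_0k}$ for some $j$. In particular, $G$ has at most $M$ terms.

*Proof:* We pass to subsequences finitely many times without changing notation. We may assume that each difference $v_{jk}-v_{j'k}$ either converges or tends to infinity in the coefficient norm. Convergence of the difference is an equivalence relation on the indices. Choose an index $j_C$ in each class $C$.

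Within $C$, group the indices $j$ according to the limit $v$ of $v_{jk}-v_{j_Ck}$. This gives
$$F_k=\sum_Ce^{v_{j_Ck}}\sum_ve^vH_{Cvk},$$
where each $H_{Cvk}$ has the form (2) with exponents tending to zero. We may assume that each $H_{Cvk}$ is identically zero either for all $k$ or for none. Discard the former, and any class left empty. At least one class remains.

By Appendix I, there are $\lambda_{Cvk}>0$ such that $H_{Cvk}/\lambda_{Cvk}$ converges to a nonzero polynomial, uniformly on compact sets. Let $\lambda_{Ck}=\max_v\lambda_{Cvk}$. We may assume that all the ratios $\lambda_{Cvk}/\lambda_{Ck}$ converge. In each class one of the limits is $1$. Hence
$$G_{Ck}=\lambda_{Ck}^{-1}\sum_ve^vH_{Cvk}$$
converges, uniformly on compact sets, to a reduced sum $G_C$. With $U_{Ck}=v_{j_Ck}+\ln\lambda_{Ck}$, we have
$$F_k=\sum_Ce^{U_{Ck}}G_{Ck}.$$

For $C\ne C'$, the polynomial $U_{Ck}-U_{C'k}$ tends to infinity in norm. After division by its norm, we may assume that it converges to a nonzero polynomial $W_{CC'}$. By Proposition 2, the product of all the $W_{CC'}$ is nonzero at some interior point of the traced subarc. Choose a closed disc $B$ around that point on which the product has no zero.

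On $B$, each difference $U_{Ck}-U_{C'k}$ tends uniformly to $+\infty$ or to $-\infty$. This orders the classes totally. For the largest class $C$, the functions $e^{-U_{Ck}}F_k$ converge uniformly on $B$ to $G_C$. They have the same zeros as $F_k$, so $G_C$ vanishes on the part of the subarc inside $B$, and hence on $\Gamma$. Take $G=G_C$ and $j_0=j_C$. ■

*Corollary 1:* If $M<\nu$, then $\mathcal E(M,D)$ is blind to $\Gamma$ for every $D$.

*Proof:* Otherwise Proposition 4 would give a reduced sum contradicting Proposition 3. ■

### D. From the Boundary to Training Sets

A set is called *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$, and $\exp$. The arc $\Gamma$ is definable. So is the graph of every network of fixed size, as a function of its inputs and parameters. We need the following standard facts.

*Theorem 2 (Wilkie [15]; van den Dries [16, Ch. 3 and 4]):* The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of intervals and points. Definable sets have a dimension with these properties.

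- Projections do not increase the dimension.
- A set that projects into $\mathbb R^q$ with finite fibers has dimension at most $q$.
- If $X$ is nonempty, then $\dim(\overline X\setminus X)<\dim X$.
- A subset of $\mathbb R^q$ of dimension less than $q$ has measure zero.

*Proposition 5:* Let $\{F_\theta\}$, with $\theta\in\Theta\subseteq\mathbb R^p$, be a definable family of continuous functions that is blind to $\Gamma$.

1) For every $n$, almost every $(s_1,\dots,s_n)\in I^n$, and all sufficiently small $\varepsilon$, no member classifies correctly more than $n+p$ of the $2n$ patterns of the pair set.
2) For every $\delta>0$ and all sufficiently small $\varepsilon$, no member has accuracy greater than $\frac12+\delta$ on the band.

*Proof:* Discard the members that are identically zero. Let $T(\theta,\varepsilon)$ be the set of $s\in I$ such that $F_\theta$ has a zero on the segment $\{s\}\times[\varphi(s)-\varepsilon,\varphi(s)+\varepsilon]$. This set is closed. By Theorem 2, it has at most $L$ components, with $L$ independent of $\theta$ and $\varepsilon$.

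Let $\eta(\varepsilon)$ be the supremum over $\theta$ of the lengths of these components, or zero if there are none. Then $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there would be $\varepsilon_k\to0$ and $\theta_k$ such that $T(\theta_k,\varepsilon_k)$ contains an interval of fixed positive length. Along a subsequence these intervals would contain a common interval of positive length, and $F_{\theta_k}$ would trace the corresponding subarc.

If $s\notin T(\theta,\varepsilon)$, then $F_\theta$ has constant sign on the segment and is correct on half of it. The accuracy on the band is therefore at most $\frac12+L\eta(\varepsilon)/|I|$. This proves 2).

For 1), consider the tuples $(s_1,\dots,s_{p+1},\varepsilon,\theta)$ in which $\varepsilon>0$ and every $s_l$ is an endpoint of a component of $T(\theta,\varepsilon)$. They form a definable set that projects to the coordinates $(\varepsilon,\theta)$ with finite fibers. Its dimension is thus at most $p+1$. The same holds for the set $X$ obtained by forgetting $\theta$. Let
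$$Y=\{s\in I^{p+1}:(s,0)\in\overline X\}.$$
Since $Y\times\{0\}\subseteq\overline X\setminus X$, the set $Y$ has dimension at most $p$, and hence measure zero.

Suppose that $s\in I^{p+1}$ has all its coordinates in $T(\theta_k,\varepsilon_k)$, for some $\theta_k$ and $\varepsilon_k\to0$. Moving each coordinate by at most $\eta(\varepsilon_k)$ brings it to an endpoint. Therefore $s\in Y$.

Statement 1) is trivial for $n\le p$. For $n>p$, almost every $(s_1,\dots,s_n)$ has no subtuple of length $p+1$ in $Y$. For small $\varepsilon$, every $T(\theta,\varepsilon)$ then contains at most $p$ of the abscissas. At each other abscissa, $F_\theta$ gives the same sign to the two patterns and misclassifies one. ■

## IV. Comparison with Gaussian Radial Basis Function Networks

We can now show that Proposition 1 cannot be improved by even one unit.

*Theorem 3:* Let $f$ be a generic CBP or MLP network with $h\ge2$ units and $d\ge2$ inputs.

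1) For every $n$, almost every choice of $n$ abscissas, and all sufficiently small $\varepsilon$, every RBF network with $m\le2^h-2$ units classifies correctly at most $n+4m+1$ of the $2n$ patterns of the pair set. Some RBF network with $2^h-1$ units classifies all of them.
2) The supremum of the accuracy on the band, over all RBF networks with $2^h-2$ units, tends to $\frac12$ as $\varepsilon\to0$.

*Proof:* On the plane, RBF networks with $m$ units form a definable family with $p=4m+1$ parameters: a center, a width, and a weight for each unit, and the bias. The family is contained in $\mathcal E(m+1,2)$, and $m+1<2^h=\nu$. By Corollary 1 it is blind to $\Gamma$. Apply Proposition 5 to each of the finitely many values of $m$. The last sentence of 1) follows from Proposition 1, and a constant network has accuracy $\frac12$ on the band. ■

*Corollary 2:* For $h\ge2$ and $d\ge2$, the cost of converting $h$ CBP units, or $h$ MLP units, into Gaussian units is exactly $2^h-1$. Every generic network of either type labels a planar set of $2^{h+3}-12$ patterns that requires this many Gaussians.

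*Proof:* Take $m=2^h-2$ and $n=4m+2$ in Theorem 3. Generic networks exist by (5). ■

The size of this set is optimal within a factor of four. A set of at most $2^{h+1}-3$ patterns has a class with at most $2^h-2$ members, and one narrow Gaussian on each member implements it. For $h=2$ the cost is three Gaussians, in agreement with the seven-point example of [1].

The obstruction is also present when the distribution of the patterns is fixed in advance.

*Corollary 3:* Let $f$ be as in Theorem 3, and let the patterns have a density on $\mathbb R^d$ that is positive near $x^*$. The error probabilities of the RBF networks with $2^h-2$ units, relative to the labels of $f$, have a positive infimum.

*Proof:* Otherwise there are networks $F_k$ whose misclassified volume in a small box around $x^*$ tends to zero. By Fubini's theorem, along a subsequence the misclassified area tends to zero in almost every section parallel to $\Pi$. Every section close enough to $x^*$ contains a point near $x^*$ satisfying condition 3), by the implicit function theorem. We may thus take $\Pi$ to be such a section, with $\Gamma$ inside the box.

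Every disc centered on $\Gamma$ contains open sets of both classes. For large $k$, the function $F_k$ takes both signs in the disc and has a zero there. So $F_k$ traces $\Gamma$, contrary to Corollary 1. ■

The proofs use only the number of exponential terms. They apply to $\mathcal E(M,D)$ for every $M<2^h$ and every fixed $D$, with $4m+1$ replaced by the number of parameters. Hence the cost remains $2^h-1$ if the Gaussians have full covariance matrices, or if their weights are polynomials of bounded degree in the input.

The smooth part of the sigmoid is essential. Suppose that Heaviside circular units implement a finite planar set, with biases adjusted so that no stimulus vanishes at a pattern. As $K\to\infty$, the sum $N(e^{Kr_1},\dots,e^{Kr_h})$ from (3) is dominated at a pattern $x$ by the term $S=\{i:r_i(x)>0\}$, whose coefficient is the network output. Only these terms need to be kept, and $h$ circles or lines cut the plane into at most $h^2-h+2$ regions. After multiplication by a sufficiently narrow Gaussian, the retained terms form an RBF network of at most that size.

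## V. Comparison with Linear and Elliptical Units

The second statement of Proposition 3 shows that the boundary also constrains the form of the stimuli.

*Theorem 4:* Let $f$ be a generic MLP, CBP, or RBF network with $h\ge2$ units, restricted to $\Pi$. Let $V$ be a finite-dimensional real space of polynomials on the plane, containing the constants. The logistic networks with $m$ units and stimuli in $V$ are blind to $\Gamma$ if $m<h$. They are blind to $\Gamma$ for every $m$ if some stimulus of $f$ does not belong to $V$.

*Proof:* Suppose that a sequence of such networks traces a subarc. Let $\rho_k=(\rho_{1k},\dots,\rho_{mk})$ be the stimuli of the $k$th network, with constant terms removed. Clearing denominators as in (4) gives sums of the form (2) with the same zeros. Their exponents are subset sums of the $\rho_{ik}$.

Apply Proposition 4. Along the resulting subsequence, the vectors $\alpha\in\mathbb Z^m$ for which $\alpha\cdot\rho_k$ converges form a subgroup, on which the limit is additive. The limits therefore span a rational vector space of dimension at most $m$, contained in $V$. This space contains the exponents of $G$. By Proposition 3, it contains the rationally independent polynomials $u_1,\dots,u_h$. Hence $m\ge h$, and every $r_i$ belongs to $V$. ■

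*Corollary 4:* For every $m\ge1$, the following planar sets exist.

1) A set of $8m+4$ patterns implemented by a CBP network with two units, and by no MLP with $m$ units. The same holds with RBF in place of CBP.
2) A set of $10m+4$ patterns implemented by an EBP network with two units, and by no CBP network with $m$ units.

*Proof:* For 1), take $f$ from (5) with $h=2$ and $g_1=g_2=-1$, and let $V$ consist of the affine functions. Planar MLP networks have $p=4m+1$ parameters. Apply Theorem 4, and then Proposition 5 with $n=p+1$.

For 2), let $f$ be the same CBP network, and let $V$ be spanned by $1$, $x_1$, $x_2$, and $x_1^2+x_2^2/4$. The stimuli of $f$ do not belong to $V$, and now $p=5m+1$. We obtain a set of $10m+4$ patterns that no logistic network with $m$ stimuli in $V$ implements. In the coordinates $(x_1,x_2/2)$, these networks are exactly the CBP networks, and $f$ is an EBP network. ■

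*Corollary 5:* All the entries of Table I are exact.

*Proof:* The upper bounds were given in Section II-C. The entries $2^h-1$ are Corollary 2. The infinite entries follow from Corollary 4, since MLP and RBF networks convert into CBP networks of the same size.

For the entries $h$, start from a generic network of the model in the given row; for the last row, use a generic MLP. Logistic networks with fewer than $h$ units are blind to its boundary by Theorem 4. RBF networks with fewer than $h$ units are blind to it by Corollary 1. Proposition 5 then supplies a finite set that they do not implement. Planar sets embed in $\mathbb R^d$, so the bounds hold for all $d\ge2$. ■

In [1], the worst-case sizes of perceptrons and circular networks with Heaviside units differ by a factor of about two. Corollary 4 shows that on individual problems, even with logistic units, the ratio can be proportional to the number of patterns. It also marks a limit of the optimality argued for in [1, Sec. III-F]. In the plane, one further weight per unit produces a second gain of the same order.

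## VI. Concluding Remarks

The relation between CBP and Gaussian RBF classifiers has been determined for two or more inputs. In the worst case, $h$ Gaussian units cost $h$ circular units, whereas $h$ logistic circular units cost $2^h-1$ Gaussian units. The second figure is attained by almost every network with a nontrivial decision rule.

Two questions are not settled here. The first is the dependence on the margin. The proofs use compactness and give no estimate of how small $\varepsilon$ must be, nor of the infimum in Corollary 3. They do not exclude much smaller RBF networks when a moderate error is tolerated. The second is the case of a single input. Proposition 1 still applies there, but the boundary is a finite set, and the argument of Section III has no arc to work with.

## Appendix I
## Sums with Vanishing Exponents

We prove the statement used in Proposition 4.

*Let $H_k=\sum_{j=1}^MP_{jk}e^{\delta_{jk}}$ be functions on the plane, none identically zero. Suppose that the real polynomials $P_{jk}$ and $\delta_{jk}$ have bounded degree, and that $\delta_{jk}\to0$. Then, along a subsequence, there are $\lambda_k>0$ such that $H_k/\lambda_k$ converges to a nonzero polynomial, uniformly on compact subsets of $\mathbb C^2$.*

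The proof is by induction on $M$, for all degree bounds at once. Since $e^{-\delta_{1k}}\to1$ uniformly on compact sets, we may multiply by this factor and assume $\delta_{1k}=0$. Let $D$ bound the degree of $P_{1k}$.

For each multi-index $\alpha$ with $|\alpha|=D+1$, the derivative $\partial^\alpha$ removes the first term. Thus $\partial^\alpha H_k$ is a sum of the same kind with $M-1$ terms and a larger degree bound. If $M=1$, it is zero. Passing to a subsequence, we may assume that one of two cases holds for each $\alpha$.

- The derivative is identically zero for all $k$. We then put $\lambda_{\alpha k}=0$.
- By the induction hypothesis, there are $\lambda_{\alpha k}>0$ such that $\partial^\alpha H_k/\lambda_{\alpha k}$ converges to a nonzero polynomial.

Let $\lambda_k$ be the largest of the numbers $\lambda_{\alpha k}$, for $|\alpha|=D+1$, and $|\partial^\beta H_k(0)|$, for $|\beta|\le D$. It is positive because $H_k$ is not identically zero. Along a further subsequence, all the ratios $\lambda_{\alpha k}/\lambda_k$ and $\partial^\beta H_k(0)/\lambda_k$ converge, and one of the limits has modulus one.

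Taylor's formula reads
$$H_k(x)=\sum_{|\beta|\le D}\frac{\partial^\beta H_k(0)}{\beta!}x^\beta+(D+1)\sum_{|\alpha|=D+1}\frac{x^\alpha}{\alpha!}\int_0^1(1-\tau)^D\,(\partial^\alpha H_k)(\tau x)\,d\tau .$$
After division by $\lambda_k$, every term converges to a polynomial, uniformly on compact sets. Let $P$ be the limit of $H_k/\lambda_k$. The functions are entire, so their derivatives converge too. The ratio whose limit has modulus one shows that some $\partial^\beta P(0)$ or some $\partial^\alpha P$ is nonzero. Hence $P\ne0$. ■

## Appendix II
## Almost Every Network Is Generic

The $\Delta_{ij}$ are linearly independent as polynomials in the weights. Conditions 1) and 2) of Definition 2 therefore fail only on a countable union of algebraic hypersurfaces.

For condition 3), fix all the parameters except $w_0$, and let $\Phi=f-w_0$. The value of $\partial\Phi/\partial x_2$ at the origin is an analytic function of these parameters that is not identically zero, so it is nonzero for almost every choice. For such a choice, the set $\Omega=\{x:\partial\Phi/\partial x_2\ne0\}$ is dense in $\mathbb R^d$, by analyticity.

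The image $\Phi(\Omega)$ is then dense in the interval $\Phi(\mathbb R^d)$. It is definable, so by Theorem 2 it omits only finitely many points of that interval. If $f$ takes both signs, then $-w_0\in\Phi(\mathbb R^d)$. Apart from finitely many values of $w_0$, we thus have $-w_0\in\Phi(\Omega)$, which is condition 3). Fubini's theorem completes the proof. ■
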